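# Convergence of Irregular Cellular Learning Automata: An Exact Steady-State Law and Thresholds for Concentration

Claude

*Autonomous unpublished manuscript*

***Abstract*— An irregular cellular learning automaton (ICLA) is a graph of learning automata penalized by a local rule. Esnaashari and Meybodi stated that, under the linear reward-penalty algorithm with small learning parameters, every ICLA approaches a unique equilibrium at which action probabilities are inversely proportional to average penalties. We study this statement for finite synchronous ICLAs with positive penalties. For all learning parameters in (0, 1), we prove geometric convergence in distribution and an exact inverse proportionality to the penalties actually received. We show that the claim of a unique attracting equilibrium is false in general, and we find how strongly neighbors may affect a penalty before it fails. On every connected graph with spectral radius $\lambda$, the critical relative variation lies between $1/\sqrt{\lambda+2}$ and $\sqrt{2/\lambda}$. For the class of two-action ICLAs of given maximum degree, we find the threshold exactly. For arbitrary action sets and penalties in a common interval, we find it asymptotically on regular graphs of large degree. We also bound the steady-state penalty of each cell by the harmonic mean of its actions' average penalties, plus a term linear in its learning parameter.**

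***Index Terms*— Irregular cellular learning automata, Steady-state analysis, Spectral radius, Sharp threshold, Expediency.**

## I. Introduction

A learning automaton (LA) keeps a probability vector over finitely many actions and revises it after each response of its environment. A cellular learning automaton places such automata on a lattice, where each forms part of the environment of its neighbors [1]. Esnaashari and Meybodi [2] replaced the lattice by an arbitrary graph and called the result an irregular cellular learning automaton (ICLA).

Their main theorem [2, Thm. 4] concerns the linear reward-penalty algorithm with small learning parameters. It says that an ICLA converges in distribution, and that the mean probability of each action is inversely proportional to its average penalty. The proof identifies the limit with an equilibrium of an ordinary differential equation (ODE), asserted to be unique and globally stable for every local rule. Expediency is deduced from this. Later work treats changing structures [3], [4] and specially designed rules [5]. We know of no work that determines when the assertion holds.

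Several related results are available. The tendency of the reward-penalty algorithm to equalize penalty rates is classical [6], as is the ergodic theory of distance diminishing models [7]. Let $\eta$ be the largest relative variation that neighbors can cause in the penalty of an action, and let $\lambda$ be the spectral radius of the graph. The multilinear Birkhoff–Hopf theorem of Gautier and Tudisco [8], applied to the equilibrium equation, gives uniqueness when $\eta\lambda<1$. It does not address the learning process. For the different dynamics of Q-learning, Hussain et al. [9] give convergence conditions that are also linear in the degree or the spectral radius.

In this paper we strengthen and correct the theorem of [2].

- For every positive rule and all learning parameters, convergence is geometric. Inverse proportionality holds exactly if the average penalty of an action is taken over the steps at which it is played.
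- The equilibrium need not be unique or stable, and the limiting mean can stay away from all equilibria. Four cells suffice for a counterexample.
- The range of $\eta$ in which the equilibrium description holds for all rules has order $\lambda^{-1/2}$ on *every* connected graph. For $\eta\le1/\sqrt{\lambda+2}$ we give a finite-time error bound whose average over cells does not grow with the number of cells. For $\eta>\sqrt{2/\lambda}$ we construct a rule on the same graph for which the description fails.
- In terms of the maximum degree, we find the exact threshold for two actions. For arbitrary action sets, with penalties in a common interval, we find the asymptotic threshold on regular graphs.

The main new tool is a dissipation inequality (Lemma 4). It bounds the drift of the Euclidean distance to an equilibrium by a divergence that is subadditive over neighbors.

Section II fixes the model. Section III analyzes its behavior and collects the results in Theorem 4. Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

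## II. Irregular Cellular Learning Automata

### A. Evolution of ICLA

Let $G$ be a connected graph with $n\ge2$ cells, adjacency matrix $A$ and spectral radius $\lambda$. Cell $i$ has neighbor set $N(i)$, $m_i\ge2$ actions, and a learning parameter $a_i\in(0,1)$. A *configuration* $p=(p_1,\dots,p_n)$ lists the action probability vectors, and $\mathcal K$ is the set of configurations. The norm $\|\cdot\|$ is Euclidean.

At each step the cells independently draw actions $\alpha_i\sim p_i$. Cell $i$ receives the penalty $\beta_i=\mathcal F^i(\alpha_i,\alpha_{N(i)})\in(0,1]$. Positivity is also assumed in [2]; we write $F_{\min}$ for the smallest penalty. The S-model linear reward-penalty update is

$$p_i(k+1)=(1-a_i)p_i(k)+a_iv_i,\qquad v_{ir}=\begin{cases}1-\beta_i,&r=\alpha_i,\\ \beta_i/(m_i-1),&r\ne\alpha_i.\end{cases}\tag{1}$$

Note that $v_i$ is a probability vector. Throughout, "ICLA" means this model.

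**Definition 1.** The average penalties of action $r$ and of cell $i$ in configuration $p$ are

$$d_{ir}(p)=\mathrm E_p\,\mathcal F^i(r,\alpha_{N(i)}),\qquad D_i(p)=\sum_rp_{ir}d_{ir}(p).\tag{2}$$

The drift $f_i(p)=\mathrm E_p[v_i]-p_i$ has components

$$f_{ir}(p)=\frac{D_i(p)-m_ip_{ir}d_{ir}(p)}{m_i-1}.\tag{3}$$

**Definition 2.** An *equilibrium* is a zero $p^*$ of $f$, that is, a solution of

$$p^*_{ir}=\frac{D_i(p^*)}{m_i\,d_{ir}(p^*)}\quad\text{for all } i,r.\tag{4}$$

Brouwer's theorem, applied to $p\mapsto p+f(p)$, shows that an equilibrium exists. By (4), all its entries are positive.

### B. Contrast of a Local Rule

**Definition 3.** The *ratio* $\kappa$ and the *contrast* $\eta$ of a rule are

$$\kappa=\max_{i,r}\frac{\max_y\mathcal F^i(r,y)}{\min_y\mathcal F^i(r,y)},\qquad \eta=\frac{\kappa-1}{\kappa+1},\tag{5}$$

where $y$ ranges over the joint actions of the neighbors of $i$. We also put $\tau=\eta^2/(1-\eta^2)^2$.

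Thus each action has a nominal penalty, which the neighbors multiply by a factor in $[1-\eta,1+\eta]$. This factor may depend on their joint action in any way, and the nominal penalties of different actions are unrelated.

## III. Behavior of ICLA

We begin with facts that hold for every rule.

**Lemma 1.** The Markov process (1) has a unique invariant distribution $\nu$. The law of $p(k)$ converges to $\nu$ geometrically in Wasserstein distance, uniformly in $p(0)$.

***Proof*:** We couple two copies and show that a truncated distance contracts, following the method of [10]. The details are in Appendix A. ■

We write $\nu_a$ for $\nu$ when all $a_i$ equal $a$.

**Definition 4.** An ICLA *concentrates* at $p^*$ if $\nu_a$ converges weakly to the point mass at $p^*$ as $a\to0$.

Invariance gives $\mathrm E_\nu f=0$, so a concentration point must be an equilibrium. Concentration is the behavior that the ODE analysis of [2] predicts for every rule.

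Let $\Phi_t$ be the flow of $\dot p=f(p)$. It preserves $\mathcal K$, because $p+f(p)\in\mathcal K$. Since $f_{ir}\ge F_{\min}(1-p_{ir})/(m_i-1)-p_{ir}$, the compact set $\Phi_1(\mathcal K)$ consists of strictly positive configurations. The next estimate is standard (compare [11]).

**Lemma 2.** Let all $a_i=a$ and $N=\lfloor1/a\rfloor$. For each $\xi>0$ there are $C,c>0$ such that, for all $a$ and $p(0)$,

$$\Pr\big[\|p(N)-\Phi_1(p(0))\|>\xi\big]\le Ce^{-c/a}.\tag{6}$$

***Proof*:** Write $p(k)=p(0)+a\sum_{l<k}f(p(l))+aM_k$, where $M_k$ is a martingale with bounded increments. Since $f$ is Lipschitz, Gronwall's inequality bounds the distance in (6) by a constant times $a+\max_{k\le N}\|aM_k\|$. Now apply the Azuma–Hoeffding maximal inequality. ■

**Corollary 1.** Let $p^*$ be an equilibrium. Suppose that $h$ is continuous on the strictly positive configurations, and that $h(\Phi_1(p))<h(p)$ for each such $p\ne p^*$. Then the ICLA concentrates at $p^*$.

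***Proof*:** By (6), every weak limit $\nu_0$ of $\nu_a$ is invariant under $\Phi_1$. It is therefore carried by $\Phi_1(\mathcal K)$, where $h$ is bounded. Then $\int(h-h\circ\Phi_1)\,d\nu_0=0$, which forces $\nu_0(\{p^*\})=1$. ■

### A. Equilibrium Points

We now measure how the average penalties respond when a configuration moves away from an equilibrium $p^*$. Put $\hat p=p-p^*$ and

$$L_j=\frac12\sum_r\frac{(p_{jr}-p^*_{jr})^2}{p_{jr}+p^*_{jr}},\qquad \gamma_j=\frac{D_j(p^*)}{m_j-1}.\tag{7}$$

The quantity $L_j$ is the Le Cam divergence between $p_j$ and $p_j^*$. The entries of $\hat p_j$ sum to zero, so $\|\hat p_j\|^2\le\|\hat p_j\|_1^2/2$. Cauchy–Schwarz gives $\|\hat p_j\|_1^2\le4L_j$. Hence

$$\|\hat p_j\|^2\le2L_j.\tag{8}$$

**Lemma 3.** For all $p\in\mathcal K$ and all $i,r$,

$$\cosh\Big(\log\frac{d_{ir}(p)}{d_{ir}(p^*)}\Big)-1\le2\tau\sum_{j\in N(i)}L_j.$$

**Lemma 4.** For all $p\in\mathcal K$ and all $i$,

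$$\langle\hat p_i,f_i(p)\rangle\le-2\gamma_i\Big(L_i-\tau\sum_{j\in N(i)}L_j\Big).\tag{9}$$

***Proof of Lemmas 3 and 4*:** Lemma 3 follows from a variance bound and the subadditivity of the divergence over products. An algebraic identity then reduces Lemma 4 to Lemma 3. Both arguments are in Appendix B. ■

For exact thresholds we need a second estimate. Fix $\kappa\ge1$. For a random variable $S$ with finitely many values, let

$$t^+(S)=\max_\psi\frac{\mathrm E[\psi S]}{\mathrm E\psi},\qquad t^-(S)=\min_\psi\frac{\mathrm E[\psi S]}{\mathrm E\psi},$$

where $\psi$ ranges over random variables with values in $[1,\kappa]$. These numbers are expectiles of $S$ [12].

**Definition 5.** For $S\sim\mathrm{Bin}(\Delta,q)$, let

$$R(q)=t^+(S)-t^-(S),\qquad \Lambda_\Delta(\kappa)=\max_{0\le q\le1}R(q).\tag{10}$$

For positive vectors $x,x'$, let $H(x,x')=\max_{r,s}\log\frac{x_rx'_s}{x_sx'_r}$ be their Hilbert projective distance.

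**Lemma 5.** Let $\Delta\ge2$.

(i) The equation $\Lambda_\Delta(\kappa)=1$ has a unique solution $\kappa_\Delta$, and $\kappa_2=5$. There are numbers $M_\Delta\sim\sqrt{\Delta/(2\pi)}$ with

$$(1-1/\kappa)M_\Delta\le\Lambda_\Delta(\kappa)\le(\kappa-1)M_\Delta.\tag{11}$$

In particular, $\kappa_\Delta-1\sim\sqrt{2\pi/\Delta}$.

(ii) Let an ICLA have maximum degree at most $\Delta$ and ratio at most $\kappa$. Let $p\ne p'$ be strictly positive configurations, and put $h=\max_jH(p_j,p'_j)$. Then $H(d_i(p),d_i(p'))\le\Lambda_\Delta(\kappa)h$ for every $i$. If $\kappa\le\kappa_\Delta$, then $H(d_i(p),d_i(p'))<h$.

***Proof*:** We join $p'$ to $p$ by exponential tilting and compare the resulting sum of independent variables with a binomial variable. See Appendix C. ■

### B. The Stability Property

The first theorem allows arbitrary action sets and unequal learning parameters.

**Theorem 1.** Suppose that $\rho=\tau\lambda<1$; this holds whenever $\eta\le1/\sqrt{\lambda+2}$. Then the equilibrium $p^*$ is unique and globally exponentially stable for the ODE.

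Put $\mu=\min_ja_j\gamma_j$ and $B=\max_ja_j/\gamma_j$. Let $C_i$ be the $i$th row sum of $\big(I-\frac{2\tau}{1+\rho}A\big)^{-1}$. For every initial configuration and all $i,k$,

$$\mathrm E\|p_i(k)-p_i^*\|^2\le\frac{2C_ia_i\gamma_i}{\mu}\Big(e^{-(1-\rho)\mu k}+\frac B{1-\rho}\Big),\qquad \frac1n\sum_iC_i\le\frac{1+\rho}{1-\rho}.\tag{12}$$

In the steady state,

$$\frac1n\sum_i\mathrm E_\nu\|p_i-p_i^*\|^2\le\frac B{1-\rho}.\tag{13}$$

Moreover, $\|\mathrm E_\nu p-p^*\|\le C\max_ia_i$, where $C$ depends only on the graph and the rule.

Since $F_{\min}/(m_j-1)\le\gamma_j\le1$, these bounds can be evaluated without knowing $p^*$.

***Proof*:** If $0<\eta^2\le1/(\lambda+2)$, then $\eta^2\lambda\le1-2\eta^2<(1-\eta^2)^2$, so $\rho<1$.

Let $\omega>0$ satisfy $A\omega=\lambda\omega$. By (8), (9) and the symmetry of $A$,

$$\sum_i\frac{\omega_i}{\gamma_i}\langle\hat p_i,f_i(p)\rangle\le-(1-\rho)\sum_i\omega_i\|\hat p_i\|^2.\tag{14}$$

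Thus $\sum_i\omega_i\|\hat p_i\|^2/\gamma_i$ decays exponentially along the ODE. This proves uniqueness and stability.

For the process, (1), (9) and $\|v_j-p_j\|^2\le2$ give

$$\mathrm E\big[\|\hat p_j(k+1)\|^2\mid p(k)=p\big]\le\|\hat p_j\|^2-4a_j\gamma_j\big(L_j-\tau(AL)_j\big)+2a_j^2.\tag{15}$$

Let $w$ be the $i$th column of $\sum_{l\ge0}\big(\frac{2\tau}{1+\rho}A\big)^l$. The series converges because $2\rho/(1+\rho)<1$. We have $w\ge0$, $w_i\ge1$, $\sum_jw_j=C_i$, and $\tau Aw\le\frac{1+\rho}2w$. For $V=\sum_jw_j\|\hat p_j\|^2/(a_j\gamma_j)$, inequalities (15) and (8) yield

$$\mathrm E[V(k+1)\mid p(k)]\le V(k)-2(1-\rho)\sum_jw_jL_j+2BC_i\le\big(1-(1-\rho)\mu\big)V(k)+2BC_i.$$

Also $V(0)\le2C_i/\mu$ and $\|\hat p_i\|^2\le a_i\gamma_iV$. Iteration gives the first bound in (12). The second holds because the inverse matrix is symmetric with operator norm $(1+\rho)/(1-\rho)$.

Integrating (15) against $\nu$ gives $\mathrm E_\nu L\le\tau A\,\mathrm E_\nu L+\frac B2\mathbf 1$. Hence $\mathrm E_\nu L\le\frac B2(I-\tau A)^{-1}\mathbf 1$, and (13) follows from (8).

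Finally, expand the polynomial $f$ about $\bar p=\mathrm E_\nu p$. Since $\mathrm E_\nu f=0$, we get $f(\bar p)=O(\mathrm E_\nu\|p-\bar p\|^2)=O(B)$ by (13). Inequality (14) at $\bar p$ then gives $\|\bar p-p^*\|=O(B)$. ■

**Theorem 2.** Let an ICLA have maximum degree at most $\Delta$, where $\Delta\ge2$.

(i) If $\kappa\le\kappa_\Delta$, the equilibrium is unique.

(ii) If $\kappa\le\kappa_\Delta$ and every cell has two actions, the ICLA concentrates.

(iii) For arbitrary action sets, the ICLA concentrates if all penalties lie in $[\theta,1]$ and

$$\Lambda_\Delta(1/\theta)+2\log(1/\theta)<\theta^3.\tag{16}$$

***Proof*:** Two distinct equilibria would satisfy $H(p_i,p_i')=H(d_i(p),d_i(p'))$ for all $i$, by (4). This contradicts Lemma 5(ii) at a cell where the left side is largest, and proves (i).

For (ii) and (iii), fix an equilibrium $p^*$ and let $h(p)=\max_iH(p_i,p_i^*)$. This is a maximum of finitely many smooth functions. By Corollary 1, it suffices to show that each function attaining the maximum has negative derivative along the ODE whenever $h>0$.

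Fix a maximizing cell and drop its index. Put $d_r^*=d_r(p^*)$, $x_r=p_r/p_r^*$, $y_r=d_r(p)/d_r^*$ and $c=\frac1m\sum_rx_ry_r$. By (3) and (4), $\dot x_r=\frac m{m-1}d_r^*(c-x_ry_r)$. Let $r$ maximize and $s$ minimize $x$, so that $h=\log(x_r/x_s)$. The derivative of $\log(x_r/x_s)$ has the sign of

$$\Psi=d_r^*\Big(\frac c{x_r}-y_r\Big)-d_s^*\Big(\frac c{x_s}-y_s\Big).$$

Let $y_+$ and $y_-$ be the largest and smallest entries of $y$, and put $\ell=\log(y_+/y_-)$.

In case (ii), Lemma 5 gives $\ell<h$, so $x_ry_r>x_sy_s$. The number $c$ is the midpoint of these two products. Hence $\Psi<0$.

In case (iii), replace $y_r$ by $y_-$ and $y_s$ by $y_+$ in $\Psi$, keeping $c$ fixed. This gives an upper bound that is affine in $c\in[x_sy_-,x_ry_+]$. Its values at the endpoints are

$$y_-\big[d_s^*(e^\ell-1)-d_r^*(1-e^{-h})\big],\qquad y_+\big[d_r^*(1-e^{-\ell})-d_s^*(e^h-1)\big].$$

Both are negative if $e^\ell-1<\theta(1-e^{-h})$. This is clear for $\ell=0$. Otherwise, $\ell\le\Lambda_\Delta(1/\theta)h$, $\ell\le2\log(1/\theta)$ and (16) give

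$$\theta(1-e^{-h})\ge\frac{\theta h}{1+h}\ge\frac{\theta\ell}{\Lambda_\Delta(1/\theta)+\ell}>\frac{\ell}{\theta^2}\ge\ell e^\ell\ge e^\ell-1.\qquad■$$

We turn to the converse. Instability of an equilibrium does not by itself prevent invariant distributions from accumulating there, so we also use monotonicity, in the spirit of [13].

**Lemma 6.** Let every cell have two actions, labeled $+$ and $-$, and let $p^\circ$ be an equilibrium. In the coordinates $z_i=2(p_{i+}-p^\circ_{i+})$, write the ODE as $\dot z=g(z)$. Suppose that:

1. $g_i$ is nondecreasing in $z_j$ for all $j\ne i$;
2. $Dg(0)w>0$ componentwise for some $w>0$;
3. some joint action, played at $p^\circ$, strictly increases every $z_i$.

Then there is another equilibrium, with $z>0$. Moreover, $\nu_a(U)\to0$ as $a\to0$ for some neighborhood $U$ of $p^\circ$.

***Proof*:** We find a region that is exponentially harder to leave than to reach from $U$. See Appendix D. ■

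**Theorem 3.** (i) For every connected graph $G$ and every $\eta$ with $\sqrt{2/\lambda}<\eta<1$, some two-action ICLA on $G$ with contrast $\eta$ has several equilibria and does not concentrate.

(ii) For every $\Delta\ge2$ and $\kappa>\kappa_\Delta$, some two-action ICLA on the complete bipartite graph $K_{\Delta,\Delta}$ with ratio $\kappa$ has several equilibria and does not concentrate.

***Proof*:** (i) We use weighted majorities. The mechanism is that of amplification by noisy majority gates [14]. Take actions $\pm1$ and weights $w_j>0$, and set

$$\mathcal F^i=b\,\big(1-\eta\,\alpha_i\sigma_i(\alpha)\big),\qquad \sigma_i(\alpha)=\operatorname{sgn}\sum_{j\in N(i)}w_j\alpha_j,\tag{17}$$

with $\operatorname{sgn}0=0$. Here $0<b\le1/(1+\eta)$ and $b(1-\eta)\ne1/2$; for instance, $b=1/2$.

With $z_i=p_{i+}-p_{i-}$, we have $g_i(z)=2b(\eta\,\mathrm E_z\sigma_i-z_i)$. Thus $z=0$ is an equilibrium, and condition 1 of Lemma 6 holds. At $z=0$, the all-plus and all-minus joint actions change every $z_i$ by $\pm a(1-2b(1-\eta))$, so one of them satisfies condition 3.

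Let $\epsilon_j$ be independent fair signs. At $z=0$, the derivative of $\mathrm E_z\sigma_i$ in $z_j$ is $\mathrm E[\sigma_i(\epsilon)\epsilon_j]$. Condition 2 therefore holds if

$$\eta\,\mathrm E\Big|\sum_{j\in N(i)}w_j\epsilon_j\Big|>w_i\quad\text{for all }i.\tag{18}$$

Choose $w_j=\sqrt{\omega_j}$, where $\omega>0$ and $A\omega=\lambda\omega$. Khintchine's inequality with Szarek's constant [15] states that $\mathrm E|\sum w_j\epsilon_j|\ge(\frac12\sum w_j^2)^{1/2}$. The left side of (18) is thus at least $\eta\sqrt{\lambda/2}\,w_i>w_i$, and Lemma 6 applies.

Reversing all actions preserves (17). By uniqueness, $\nu_a$ is symmetric under $z\mapsto-z$. The only possible concentration point is therefore $z=0$, which Lemma 6 excludes.

(ii) The rule is built from the optimizers in (10). See Appendix E. ■

### C. Convergence Results

We can now state the main theorem. Let $\eta_c(G)$ be the supremum of those $\eta\in[0,1)$ for which every ICLA on $G$ with contrast at most $\eta$ concentrates. In the steady state, put

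$$\bar p_{ir}=\mathrm E_\nu p_{ir},\qquad \bar D_i=\mathrm E_\nu D_i,\qquad c_{ir}=\mathrm E_\nu[\beta_i\mid\alpha_i=r].$$

So $c_{ir}$ is the average penalty that action $r$ receives when it is played.

**Theorem 4.**

**(a)** Every ICLA, with any learning parameters in $(0,1)$, converges geometrically in distribution to a limit that does not depend on the initial configuration. In this limit,

$$\bar p_{ir}=\frac{\bar D_i}{m_i\,c_{ir}}\quad\text{for all }i,r.\tag{19}$$

**(b)** For every connected graph $G$,

$$\frac1{\sqrt{\lambda+2}}\le\eta_c(G)\le\sqrt{\frac2\lambda}.\tag{20}$$

For contrast at most $1/\sqrt{\lambda+2}$, the bounds (12) and (13) hold.

**(c)** Let $\Delta\ge2$. All two-action ICLAs with maximum degree at most $\Delta$ and ratio at most $\kappa$ concentrate if and only if $\kappa\le\kappa_\Delta$. With arbitrary action sets, all ICLAs obeying these two bounds have a unique equilibrium if and only if $\kappa\le\kappa_\Delta$.

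**(d)** For each $\varepsilon\in(0,1)$ there is $\Delta_0$ such that the following holds for $\theta\in(0,1]$ on every connected $\Delta$-regular graph with $\Delta\ge\Delta_0$.

- If $1-\theta\le(1-\varepsilon)\sqrt{2\pi/\Delta}$, every ICLA with penalties in $[\theta,1]$ concentrates, whatever its action sets.
- If $1-\theta\ge(1+\varepsilon)\sqrt{2\pi/\Delta}$, some two-action ICLA with penalties in $[\theta,1]$ does not.

***Proof*:** (a) Convergence is Lemma 1. From $\mathrm E_\nu f=0$ and (3),

$$\mathrm E_\nu[p_{ir}d_{ir}]=\bar D_i/m_i>0.\tag{21}$$

Hence $\bar p_{ir}>0$. The left side equals $\mathrm E_\nu[\beta_i\mathbf 1\{\alpha_i=r\}]=\bar p_{ir}c_{ir}$.

(b) Combine Theorem 1 with Theorem 3(i).

(c) Combine Theorem 2(i) and (ii) with Theorem 3(ii).

(d) In the first case, $\theta\to1$ as $\Delta\to\infty$, and (11) gives $\Lambda_\Delta(1/\theta)\le1-\varepsilon+o(1)$. So (16) holds for large $\Delta$.

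In the second case, we may increase $\theta$ until $1-\theta=(1+\varepsilon)\sqrt{2\pi/\Delta}$. Then $\theta>1/2$ for large $\Delta$. Use (17) with $w_j=1$, $\eta=(1-\theta)/(1+\theta)$ and $b=1/(1+\eta)$. The penalties lie in $[\theta,1]$, and $b(1-\eta)=\theta\neq1/2$. Since $\eta\ge(1+\varepsilon)\sqrt{\pi/(2\Delta)}$ and $\mathrm E|\epsilon_1+\dots+\epsilon_\Delta|\sim\sqrt{2\Delta/\pi}$, condition (18) holds for large $\Delta$. The proof of Theorem 3(i) now applies. ■

### D. Expediency of ICLA

Let $\bar d_{ir}=\mathrm E_\nu d_{ir}$. Against the same actions of the neighbors, a pure-chance automaton in cell $i$ would receive the arithmetic mean of $\bar d_{i1},\dots,\bar d_{im_i}$. The proof of expediency in [2] relies on the equilibrium description. The following bound does not need it.

**Theorem 5.** For every ICLA and every cell $i$,

$$\bar D_i\le\mathcal H_i+(m_i-1)a_i,\qquad \mathcal H_i=\frac{m_i}{\sum_r1/\bar d_{ir}}.$$

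***Proof*:** Stationarity of $\|p_i\|^2$ gives $-\mathrm E_\nu\langle p_i,f_i\rangle=\frac{a_i}2\mathrm E_\nu\|v_i-p_i\|^2\le a_i$. By (3),

$$m_i\sum_r\mathrm E_\nu[p_{ir}^2d_{ir}]\le\bar D_i+(m_i-1)a_i.$$

Cauchy–Schwarz and (21) give $\mathrm E_\nu[p_{ir}^2d_{ir}]\ge(\bar D_i/m_i)^2/\bar d_{ir}$. So the left side is at least $\bar D_i^2/\mathcal H_i$, which is at least $2\bar D_i-\mathcal H_i$. ■

A cell therefore beats pure chance whenever the arithmetic mean exceeds the harmonic mean by more than $(m_i-1)a_i$. The leading term is attained: if $\eta=0$, then (21) gives $\bar D_i=\mathcal H_i$.

## IV. Examples

### A. Example 1: The Limiting Mean Need Not Be an Equilibrium

Take the complete graph on four cells, with actions $\pm1$ and a common learning parameter $a$. Let $\mathcal F^i=\frac12(1-0.9\,\alpha_i\sigma_i)$, where

$$\sigma_1=\sigma_2=\sigma_3=\operatorname{sgn}(\alpha_1+\alpha_2+\alpha_3),\qquad\sigma_4=\alpha_1\alpha_2.$$

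With $z_i=p_{i+}-p_{i-}$, the update (1) becomes $z_i(k+1)=(1-a)z_i(k)+0.9a\sigma_i$. The ODE is

$$\dot z_i=0.45(z_1+z_2+z_3-z_1z_2z_3)-z_i\quad(i\le3),\qquad \dot z_4=0.9z_1z_2-z_4.$$

It has three equilibria: the origin, and the points $(u,u,u,0.7)$ with $u=\pm\sqrt7/3$.

The first three cells form an ICLA by themselves. It satisfies Lemma 6 with $w=(1,1,1)$ and $Dg(0)w=0.35w$. The differences between $z_1,z_2,z_3$ shrink by the factor $1-a$ at each step, so these coordinates coincide in the steady state. Lemma 6 then gives $\liminf_{a\to0}\mathrm E_{\nu_a}z_1^2>0$.

By symmetry, the first three coordinates have mean zero. The limiting mean is therefore $(0,0,0,\,0.9\,\mathrm E_{\nu_a}z_1^2)$, which stays a positive distance from every equilibrium as $a\to0$.

This contradicts Theorem 3 and Corollary 3 of [2]. It also contradicts Theorem 4 of [2] in the form used there, namely that the limiting mean solves (4). The gap is in [2, App. C], which assumes that $f_{ir}(p)$ vanishes whenever the single coordinate $p_{ir}$ has its equilibrium value. Equation (19) remains valid in this example.

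### B. Example 2: Sizes of the Thresholds

For two-action ICLAs of maximum degree two, $\kappa_2=5$. All of them concentrate if the neighbors change the penalty of each action by a factor of at most five. Any larger factor permits failure on the four-cycle.

On irregular graphs, the maximum degree can be misleading. A star with $10^4$ leaves has $\lambda=100$, so (20) gives $0.099<\eta_c<0.142$. A regular graph with the same maximum degree has $\eta_c<0.0142$. For the star, the criterion $\eta\lambda<1$ gives uniqueness only for $\eta<0.01$.

## V. Conclusion

For finite synchronous ICLAs with positive penalties, geometric convergence and an exact inverse-proportionality law hold at all learning parameters, as does a harmonic-mean bound on the penalty. The stronger description by a single equilibrium needs a restriction on the rule. The admissible contrast has order $\lambda^{-1/2}$ on every connected graph. The degree threshold is exact for two actions. For arbitrary action sets with penalties in a common interval, it is asymptotically exact on regular graphs.

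Two questions remain open. We have not found the exact value of $\eta_c(G)$ for a general graph. We also do not know whether, at a fixed degree, $\kappa\le\kappa_\Delta$ gives concentration as well as uniqueness when cells have three or more actions.

## Appendix A

***Proof of Lemma 1*:** Let $P$ be the transition kernel, let $a_0=\min_ia_i$, and use the metric $\varrho(p,p')=\min\{1,\|p-p'\|_1/a_0\}$. Choose $N$ with $2n(1-a_0)^N\le a_0/2$.

Couple the joint actions of two copies maximally. They differ with probability at most $\|p-p'\|_1/2$. When they agree, the $\ell_1$ distance is multiplied by at most $1-a_0$. So if $\varrho<1$, its expected value after one step is at most $(1-a_0/2)\varrho$. If $\varrho=1$, it cannot increase. Iterating this coupling from a pair with $\varrho<1$ gives expected distance at most $(1-a_0/2)\varrho$ after $N+1$ steps.

For a pair with $\varrho=1$, run the copies independently. Put

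$$\varepsilon_0=\min_i\min\Big\{\frac{1-a_i}{m_i},\ \frac{a_iF_{\min}}{m_i-1}\Big\}.$$

Consider the event that every automaton in both copies first selects a most probable action, and then selects $1,2,1,2,\dots$ for $N$ steps. After the first of these steps, all action probabilities are at least $\varepsilon_0$. At any later step, an action not selected at the preceding step has probability at least $\varepsilon_0$. So the event has probability at least $\varepsilon_1=\varepsilon_0^{2n(N+1)}$.

On this event the copies share $N$ joint actions, so the final value of $\varrho$ is at most $1/2$. The expected distance is thus at most $1-\varepsilon_1/2$.

Hence $P$ is nonexpansive and $P^{N+1}$ is a strict contraction for the Wasserstein distance of $\varrho$. By Banach's theorem, $P^{N+1}$ has a unique fixed distribution $\nu$. Since $\nu P$ is also fixed, $\nu P=\nu$, and geometric convergence follows. On $\mathcal K$, the metric $\varrho$ is equivalent to the Euclidean metric up to constant factors. ■

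## Appendix B

For distributions $P,Q$ on a finite set with $Q>0$, put

$$M=\frac{P+Q}2,\qquad u=\frac{P-Q}{P+Q},\qquad L(P,Q)=\mathrm E_Mu^2.$$

Then $\mathrm E_Mu=0$, $-1\le u<1$, and $L_j=L(p_j,p_j^*)$. We use

$$L(P_1\otimes P_2,\,Q_1\otimes Q_2)\le L(P_1,Q_1)+L(P_2,Q_2).\tag{22}$$

This is a subadditivity property of the $\chi^2$-information of a fair bit (see [16], [17]), and we do not claim it as new. For completeness, let $l_1,l_2$ be the two terms on the right and $l$ the left side. Under $M_1\otimes M_2$,

$$1-l=\mathrm E\frac{(1-u_1^2)(1-u_2^2)}{1+u_1u_2}\ge\mathrm E\big[(1-u_1^2)(1-u_2^2)(1-u_1u_2)\big]=(1-l_1)(1-l_2)-\mathrm Eu_1^3\,\mathrm Eu_2^3.$$

Since $|\mathrm Eu_j^3|\le l_j$, the last expression is at least $1-l_1-l_2$.

***Proof of Lemma 3*:** Let $P$ and $Q$ be the laws of $\alpha_{N(i)}$ under $p$ and $p^*$. Let $F=\mathcal F^i(r,\cdot)$ have extreme values $F_-$ and $F_+$, and put $\bar F=\mathrm E_MF$. Then

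$$\frac{\operatorname{Var}_MF}{\bar F^2}\le\frac{(F_+-\bar F)(\bar F-F_-)}{\bar F^2}\le\frac{(F_+-F_-)^2}{4F_+F_-}\le\frac{\eta^2}{1-\eta^2}.$$

Put $y=d_{ir}(p)/d_{ir}(p^*)$ and $t=(y-1)/(y+1)$. Then $|t|\le\eta$ and $t=\operatorname{Cov}_M(F,u)/\bar F$. By Cauchy–Schwarz, $t^2\le\frac{\eta^2}{1-\eta^2}L(P,Q)$. Therefore

$$\cosh(\log y)-1=\frac{2t^2}{1-t^2}\le2\tau L(P,Q)\le2\tau\sum_{j\in N(i)}L_j,$$

where the last step is (22). ■

***Proof of Lemma 4*:** Put $x_r=p_{ir}/p^*_{ir}$ and $y_r=d_{ir}(p)/d_{ir}(p^*)$. Let $\mathrm E^*$ denote the average over $r\sim p_i^*$, so that $\mathrm E^*x=1$. The entries of $\hat p_i$ sum to zero, so (3) and (4) give

$$\langle\hat p_i,f_i(p)\rangle=-\gamma_iW,\qquad W=\mathrm E^*[x(x-1)y].$$

Let $\ell=\max_r|\log y_r|$. Then $|y_r-\cosh\ell|\le\sinh\ell$. With $X=x|x-1|$, it follows that

$$W\ge\cosh\ell\;\mathrm E^*[x(x-1)]-\sinh\ell\;\mathrm E^*X.\tag{23}$$

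For $x\ge0$ define

$$U=\frac{3x-1}2+(x-1)^2,\qquad Y=\frac{3x-1}2+\frac{(x-1)^2}{x+1}.$$

Then $U=x^2-x/2+1/2>0$, and

$$U-Y=\frac{x(x-1)^2}{x+1},\qquad U+Y=x(x+1)+\frac{(x-1)^2}{x+1}.$$

Multiplying these gives

$$U^2-Y^2-X^2=\frac{x(x-1)^4}{(x+1)^2}\ge0.$$

By Cauchy–Schwarz,

$$U\cosh\ell\ge\sqrt{Y^2+X^2}\,\sqrt{1+\sinh^2\ell}\ge Y+X\sinh\ell.$$

Now average this inequality, using $\mathrm E^*U=1+\mathrm E^*[x(x-1)]$ and $\mathrm E^*Y=1+2L_i$. Together with (23), this gives $W\ge2L_i-(\cosh\ell-1)$. Lemma 3 bounds $\cosh\ell-1$ by $2\tau\sum_{j\in N(i)}L_j$, which proves (9). ■

## Appendix C

***Proof of Lemma 5*:** Let $\phi(u)=\max\{u,\kappa u\}$, a convex function. Since $\max_\psi\mathrm E[\psi(S-t)]=\mathrm E\phi(S-t)$,

$$t^+(S)\le t\iff\mathrm E\phi(S-t)\le0\iff(\kappa-1)\mathrm E(S-t)_+\le t-\mathrm ES,\tag{24}$$

with equality exactly at $t=t^+$. An optimal weight is $\psi^+=\kappa$ on $\{S>t^+\}$ and $1$ elsewhere. Likewise $t^-(S)=-t^+(-S)$, with optimal weight $\psi^-=\kappa$ on $\{S<t^-\}$ and $1$ elsewhere.

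Consequently, $R(q)$ is the maximum of finitely many rational functions of $(q,\kappa)$, one for each pair of maps $\{0,\dots,\Delta\}\to\{1,\kappa\}$. Each has a positive denominator and vanishes at $q=0$. So $\Lambda_\Delta$ is continuous, and for fixed $\kappa$ the equation $R(q)=1$ has only finitely many solutions.

(i) For nonconstant $S$, (24) shows that $t^+$ increases strictly with $\kappa$, from $\mathrm ES$ toward $\max S$. The corresponding statement holds for $t^-$. Thus $\Lambda_\Delta$ increases strictly from $0$ toward $\Delta$, and $\kappa_\Delta$ is well defined.

Put $x=t^+-\mathrm ES\ge0$ and $m=\frac12\mathrm E|S-\mathrm ES|$. Then $m-x\le\mathrm E(S-t^+)_+\le m$, so (24) gives $(1-1/\kappa)m\le x\le(\kappa-1)m$. The same bounds hold for $\mathrm ES-t^-$. This proves (11) with $M_\Delta=\max_q\mathrm E|S-\Delta q|$.

By the central limit theorem, $\mathrm E|S-\Delta q|\sim\sqrt{2\Delta q(1-q)/\pi}$ uniformly for $q\in[0.1,0.9]$. For other $q$, it is at most the standard deviation, hence at most $0.3\sqrt\Delta$. So $M_\Delta\sim\sqrt{\Delta/(2\pi)}$.

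Now take $\Delta=2$, $\kappa=5$ and $t=2q+\frac12$. For $q\ge1/4$,

$$\mathrm E(S-t)_+=q^2\big(\tfrac32-2q\big)_+\le\tfrac18,$$

with equality at $q=1/2$. For $q\le1/4$,

$$\mathrm E(S-t)_+=q-\tfrac72q^2+2q^3\le q-3q^2\le\tfrac1{12}.$$

By (24), $t^+\le\mathrm ES+\frac12$, with equality at $q=1/2$. Applying this also to $2-S$ gives $\Lambda_2(5)=1$.

(ii) Write $p_j\propto p'_je^{hu_j}$, where $u_j$ takes values in $[0,1]$. For $0\le\xi\le1$, let $p_j^\xi\propto p'_je^{\xi hu_j}$, and let $\mathrm E_\xi$ denote expectation under $p^\xi$. Put $S=\sum_{j\in N(i)}u_j(\alpha_j)$ and $F_r=\mathcal F^i(r,\cdot)$. Differentiation gives

$$\frac d{d\xi}\log\frac{d_{ir}(p^\xi)}{d_{is}(p^\xi)}=h\Big(\frac{\mathrm E_\xi[F_rS]}{\mathrm E_\xi F_r}-\frac{\mathrm E_\xi[F_sS]}{\mathrm E_\xi F_s}\Big)\le h\big(t^+(S)-t^-(S)\big),$$

where $S$ has its law under $p^\xi$.

We use Hoeffding's comparison theorem [18]: if $S$ is a sum of $\Delta$ independent Bernoulli variables with $\mathrm ES=\Delta q$, then $\mathrm E\varphi(S)\le\mathrm E\varphi(\mathrm{Bin}(\Delta,q))$ for every convex $\varphi$. By Jensen's inequality it extends to summands with values in $[0,1]$. We add zero summands if the degree of $i$ is less than $\Delta$.

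By this comparison and (24), $t^+(S)-t^-(S)\le R(q_\xi)$, where $q_\xi=\mathrm E_\xi S/\Delta$. Integration yields

$$H(d_i(p),d_i(p'))\le h\int_0^1R(q_\xi)\,d\xi\le\Lambda_\Delta(\kappa)h.$$

Suppose that $\kappa\le\kappa_\Delta$. If $S$ is constant, the left side is zero. Otherwise $q_\xi$ is strictly increasing, since its derivative is $h\operatorname{Var}_\xi(S)/\Delta$. Then $R(q_\xi)<1$ for all but finitely many $\xi$, and the integral is less than $1$. ■

## Appendix D

***Proof of Lemma 6*:** Let $Z$ be the state space in the $z$ coordinates. It is a box with $0$ in its interior. Put $Z_s=\{z\in Z:z\ge sw\}$. By condition 2 there are $\varepsilon,\zeta>0$ such that $sw\in Z$ and $g(sw)\ge2\zeta sw$ for $0<s\le e^\zeta\varepsilon$.

*The flow.* We claim that

$$\Phi_t(Z_s)\subset Z_{se^{\zeta t}}\qquad(0<s\le\varepsilon,\ 0\le t\le1).\tag{25}$$

Take $0<s'<s$ and the barrier $y(t)=s'e^{\zeta t}w$. A trajectory from $Z_s$ starts strictly above it. At a first time of contact, we would have $z\ge y$ and $z_i=y_i$ for some $i$. Condition 1 then gives $\dot z_i\ge g_i(y)\ge2\zeta y_i>\dot y_i$, which is impossible at a first contact. Letting $s'\uparrow s$ proves (25).

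In particular, the nonempty compact convex set $Z_\varepsilon$ is forward invariant. By Brouwer's theorem for flows, it contains an equilibrium.

*Blocks of steps.* Let $Q=P^{\lfloor1/a\rfloor}$. By (25) and Lemma 2, for each $s\in(0,\varepsilon]$ there are $C_s,c_s>0$ with

$$Q(z,Z_{se^{\zeta/2}})\ge1-C_se^{-c_s/a}\qquad(z\in Z_s).\tag{26}$$

*Leaving the origin.* By condition 3, we can choose $0<\delta_0<\varepsilon\min_iw_i$, $u>0$ and $\vartheta\in(0,1)$ with the following property. Whenever $\|z\|_\infty\le\delta_0$, the distinguished joint action has probability at least $\vartheta$ and raises every $z_i$ by at least $ua$. Fix $\delta>0$ so small that

$$\delta+4\delta/u<\delta_0,\qquad(2\delta/u)\log(1/\vartheta)<c_\varepsilon.\tag{27}$$

Let $U=\{\|z\|_\infty<\delta\}$, $J=\lceil2\delta/(ua)\rceil$ and $s=\delta/\max_iw_i$.

Each step changes a coordinate by at most $2a$. For small $a$, a path from $U$ therefore satisfies $\|z\|_\infty\le\delta_0$ for $J$ steps. If the distinguished joint action is played at all of them, the path ends in $Z_s\setminus Z_\varepsilon$. Invariance gives

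$$\nu_a(Z_s\setminus Z_\varepsilon)\ge\vartheta^J\nu_a(U).\tag{28}$$

*Balance of flows.* Applying (26) finitely many times gives an integer $j$, independent of $a$, such that $Q^j(z,Z_\varepsilon)\ge1/2$ for all $z\in Z_s$ and all small $a$. For $z\in Z_\varepsilon$, (26) gives $Q^j(z,Z\setminus Z_\varepsilon)\le jC_\varepsilon e^{-c_\varepsilon/a}$.

Under $\nu_a$, the kernel $Q^j$ moves equal masses into and out of $Z_\varepsilon$. Hence $\nu_a(Z_s\setminus Z_\varepsilon)\le2jC_\varepsilon e^{-c_\varepsilon/a}$. With (28),

$$\nu_a(U)\le2jC_\varepsilon\,\vartheta^{-J}e^{-c_\varepsilon/a},$$

which tends to zero by (27). ■

## Appendix E

***Proof of Theorem 3(ii)*:** Choose $q\in(0,1)$ with $R(q)>1$. Let $\psi^\pm:\{0,\dots,\Delta\}\to\{1,\kappa\}$ be the optimal weights from Appendix C, and let $\bar\psi^\pm$ be their means under $\mathrm{Bin}(\Delta,q)$. Both weights are nonconstant, $\psi^+$ is nondecreasing, and $\psi^-$ is nonincreasing.

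On $K_{\Delta,\Delta}$, let $S_i$ be the number of neighbors of $i$ that select action 1. Define

$$\mathcal F^i(1,\cdot)=b(1-q)\frac{\psi^+(S_i)}{\bar\psi^+},\qquad\mathcal F^i(2,\cdot)=bq\frac{\psi^-(S_i)}{\bar\psi^-},$$

with $b>0$ so small that all penalties are below $\min\{q,1-q\}$. This rule has ratio $\kappa$.

Write $x_i=p_{i1}$. Then $f_{i1}=(1-x_i)d_{i2}-x_id_{i1}$, which is nonincreasing in each neighboring $x_j$. When all $x_i$ equal $x$, it is strictly decreasing in $x$ and vanishes at $x=q$. So the configuration $p^\circ$ with all $x_i=q$ is the only equilibrium with equal coordinates.

For $S\sim\mathrm{Bin}(\Delta,x)$, we have $\frac d{dx}\mathrm E\psi(S)=\operatorname{Cov}(\psi(S),S)/(x(1-x))$. At $p^\circ$ this gives

$$\frac{\partial f_{i1}}{\partial x_i}=-b,\qquad\sum_{j\in N(i)}\frac{\partial f_{i1}}{\partial x_j}=b(t^--\Delta q)-b(t^+-\Delta q)=-bR(q).$$

Label action 1 as $+$ on one side of the graph, and action 2 as $+$ on the other. This reverses the sign of every interaction, so condition 1 of Lemma 6 holds. It also gives $Dg(0)\mathbf 1=b(R(q)-1)\mathbf 1>0$, which is condition 2. If all cells select $+$, then $v_{i+}=1-\beta_i>\max\{q,1-q\}\ge p^\circ_{i+}$, which is condition 3.

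By Lemma 6, there is a second equilibrium, and the ICLA does not concentrate at $p^\circ$. In the original labeling, the rule is invariant under all automorphisms of the vertex-transitive graph $K_{\Delta,\Delta}$. By uniqueness, so is $\nu_a$. A concentration point would thus be an equilibrium with equal coordinates, hence $p^\circ$. So the ICLA does not concentrate. ■
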